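# How Often Must a Pricing Model Be Refitted? The Regret–Update Frontier of Semiparametric Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhang, Miao and Zhang (2026) showed that contextual pricing with arbitrary covariates, bounded quantities and a $\beta$-Hölder demand link has minimax regret $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$. Their policy refits after every customer. We show that $\widetilde\Theta(T^{\min\{\beta,2\}/(4\beta+2)})$ refits are necessary and sufficient for this rate. If optimal prices are bounded away from zero, as they always are for binary or integer quantities, we also determine the minimax regret for every budget of $M\ge\log^9T$ refits, up to logarithmic factors. For Lipschitz demand it is $T^{2/3}+T^{3/4}/\sqrt M$. The lower bound holds for a monotone covariate trend that is announced in advance, whereas $O(\log^2T)$ refits suffice for i.i.d. covariates. We also find the frontier under strong unimodality.

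**Keywords:** contextual dynamic pricing; semiparametric demand; limited adaptivity; shape-free revenue; minimax regret.

## 1 Introduction

A seller can quote a price to each customer instantly, but usually learns from sales much less often. Quantities may be known only when meters are read, and a refitted demand model may need review before deployment. We ask how many refits optimal pricing requires, and how much revenue is lost with fewer.

We use the model of Gong et al. (2026). Expected demand at context $x$ and price $p$ is $g(p-x^\top\theta_\star)$, where both $g$ and $\theta_\star$ are unknown. Contexts are arbitrary, and revenue may be flat or multimodal. Their lower bound uses one context with a flat revenue curve, so arbitrary contexts appear to come at no cost.

Two features of this model make the question delicate. First, a single link can have many flat pieces, each optimal for a different context. A drifting market can therefore present a new search problem many times. Second, contexts only translate the demand curve. The seller can use today's customers to test prices that will matter for tomorrow's, and so can replace refits with advance experimentation.

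We find the exchange rate between the two. With $M$ refits, the minimax regret is, up to logarithmic factors,

$$
\rho(T,M)=T^{\frac{\beta+1}{2\beta+1}}+T\bigl(TM^{\max\{\beta,2\}}\bigr)^{-\frac{\beta}{3\beta+1}} .
$$

The two terms meet at

$$
M_\star=T^{\frac{\min\{\beta,2\}}{4\beta+2}} .
$$

This threshold is not monotone in smoothness. It equals $T^{1/6}$, $T^{1/5}$ and $T^{1/7}$ for $\beta=1,2,3$.

The two regimes have different causes. Optimal revenue is convex in the valuation index, so at tolerance $\Delta$ all contexts fall into $O(\Delta^{-1/2})$ classes that can share experiments. When $\beta>2$, all but $\widetilde O(\Delta^{-1/\beta})$ of these classes have a single parabolic revenue peak. For those classes a coarse fit already locates the optimal price, and no refit is needed.

## 2 Contributions and Related Literature

**Contributions.**

- **A policy that explores ahead.** On the full class of Gong et al. (2026), it attains the minimax rate with $\widetilde O(M_\star)$ updates. Under a floor on optimal prices, it attains $\widetilde O(\rho(T,M))$ for every $M\ge\log^9T$ (Theorem 5.5).
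- **A matching lower bound.** It holds even if the seller knows $\theta_\star$ and all future contexts, and may time updates using all past demands (Theorem 5.6). In particular, polylogarithmically many updates cannot improve the explore-then-commit exponent $(2\beta+1)/(3\beta+1)$.
- **The roles of shape and arrival order.** Under strong unimodality, the exponents of Fan, Guo and Yu (2024) and Fan et al. (2026) are the two ends of one optimal curve (Theorem 5.7). For i.i.d. contexts the polynomial requirement disappears (Proposition 5.8).

### 2.1 Related Literature

**Semiparametric pricing.** The closest results are listed below, with logarithmic factors omitted.

| Work | Contexts | Revenue | Updates | Regret |
|---|---|---|---|---|
| Tullii et al. (2024), $\beta=1$ | Arbitrary | General | Unrestricted | $T^{2/3}$ |
| Gong et al. (2026) | Arbitrary | General | Unrestricted | $T^{\frac{\beta+1}{2\beta+1}}$ |
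| Fan, Guo and Yu (2024) | Stochastic | Regular | Logarithmic | $T^{\frac{2\beta+1}{4\beta-1}}$ |
| Fan et al. (2026) | Arbitrary | Strongly unimodal | Unrestricted | $T^{\frac{2\beta-1}{4\beta-3}}$ |
| This paper | Arbitrary | General | $M_\star$ | $T^{\frac{\beta+1}{2\beta+1}}$ |
| This paper | Arbitrary | General, price floor | $M$ | $\rho(T,M)$ |
| This paper | Arbitrary | Strongly unimodal | $M\le T^{\frac1{4\beta-3}}$ | $T(TM^2)^{-\frac{2\beta-2}{4\beta-1}}$ |

Chai et al. (2026) obtain faster rates with a stagewise policy under feature diversity. We borrow the uncertainty-triggered pilot from Tullii et al. (2024), and the pilot correction, permanent labels and flat baseline from Gong et al. (2026). Layered elimination goes back to Auer (2002). Hiding a bump in a flat revenue curve goes back to Kleinberg and Leighton (2003).

**Limited adaptivity.** Linear bandits with adversarial contexts need about $d\log T$ policy switches (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), or polynomially many batches if these are fixed in advance (Han et al., 2020). Jiang and Ma (2024) treat batched nonparametric bandits with i.i.d. contexts. Cheung et al. (2017) limit price changes without contexts. We know of no earlier update lower bound for semiparametric pricing.

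The usual determinant-doubling rule spends at least one update per regression bin. For $\beta=1$ this means $T^{1/3}$ updates, the square of what is needed. Using only $M$ bins instead gives an approximation term $TM^{-\beta}$, which is polynomially larger than $\rho(T,M)$ whenever $M$ is polynomially smaller than $M_\star$.

**Geometric and design tools.** Lemma 5.2 uses an adaptive partition in the style of Birman and Solomjak (1967). Lemma 5.3 is in the spirit of Yomdin's (1983) quantitative Sard theorem. Proposition 5.8 adapts the design argument of Zanette et al. (2021).

**Organization.** Section 3 states the model, Section 4 the policy and Section 5 the results. Proofs are in the appendix.

## 3 Problem Formulation

**Notation.** Put $\ell=\log T$, $b=\max\{\beta,2\}$ and $m=\lceil\beta\rceil-1$. Constants $c,C,T_0$ depend only on the known primitives, including the dimension. We assume $T\ge T_0$ throughout, so an extra power of $\ell$ absorbs any constant. We write $\|z\|_A^2=z^\top Az$.

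**Basic model.** In period $t$ the seller sees $x_t\in\mathcal X\subset\mathbb R^d$, with $\|x_t\|_2\le C_x$. It may depend arbitrarily on the past. The valuation is $v_t=u_t+\xi_t$, where $u_t=x_t^\top\theta_\star$ and $\|\theta_\star\|_2\le C_\theta$. The shocks are i.i.d. with mean zero, and $\xi_t$ is independent of the past, of $x_t$ and of the seller's randomization. A price $p_t\in[0,B]$ produces a quantity $y_t\in[0,D]$, which is positive exactly when $v_t\ge p_t$.

**Assumption 3.1** (the class of Gong et al., 2026).

1. $|\xi_t|\le B_\xi$ for some $B_\xi\in(0,B/2)$, and $x^\top\theta_\star\in\mathcal U:=[B_\xi,B-B_\xi]$ on $\mathcal X$.
2. Given $v_t$ and everything preceding the sale, $y_t$ has mean $q(v_t-p_t)$. Here $q:\mathbb R\to[0,D]$ is positive exactly on $[0,B]$.
3. For some $\beta\ge1$, the link $g(w)=\mathbb E\,q(\xi_t-w)$ satisfies $|g^{(m)}(w)-g^{(m)}(w')|\le L_g|w-w'|^{\beta-m}$ on $[-B+B_\xi,B-B_\xi]$.

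This assumption is always in force. It bounds the derivatives of $g$ up to order $m$ by a constant. Also, $g$ vanishes on $[B_\xi,\infty)$, so price $B$ sells nothing. We may therefore allow nominal prices in $(B,2B]$ and implement them by posting $B$.

**Revenue and regret.** For residuals $w\in\mathcal W:=[-B+B_\xi,2B]$ and $u\in\mathbb R$, define

$$
r_u(w)=(u+w)g(w),\qquad V(u)=\max_{w\in\mathcal W}r_u(w),\qquad \Gamma_u(w)=V(u)-r_u(w).
$$

For $u\in\mathcal U$, $V(u)$ is the optimal revenue over prices in $[0,B]$. In period $t$, price $p$ has revenue $R_t(p)=r_{u_t}(p-u_t)$ and *gap* $V(u_t)-R_t(p)$. The regret $\mathrm{Reg}(T)$ is the sum of the gaps of the posted prices.

**Definition 3.2** (Update budget). After seeing $x_t$, the seller may *update*, which delivers $y_1,\dots,y_{t-1}$. An *$M$-update policy* does so at most $M$ times. Its prices and update decisions depend only on its random seed, the contexts so far, the update times and the delivered quantities. A *monitored* $M$-update policy may also use undelivered past quantities to decide when to update.

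Between updates, a policy can keep records of contexts and of its own prices. Our upper bounds use no monitoring, and our lower bounds allow it.

**Assumption 3.3** (Price floor, used only where stated). For a known constant $\underline p\in(0,B]$, every arriving context has an optimal price in $[\underline p,B]$.

This holds if $V(u_t)$ is bounded below, since $V(u_t)\le Dp$ for any optimal $p$. In particular it holds if $q\ge q_{\min}>0$ on $[0,B]$, which covers binary and integer quantities. Indeed, $\mathbb P(v_t\ge B_\xi/2\mid x_t)\ge B_\xi/(2B)$, so $V(u_t)\ge q_{\min}B_\xi^2/(4B)$.

## 4 Algorithm

The policy has three parameters: a finest bin width $h=4^{-K}$, an exploration allowance $G$ and a floor $\underline p$. We require

$$
T^{-1/\beta}\le h\le T^{-1/(4\beta)},\qquad \ell^5h^\beta\le G\le1,\qquad h^{\beta/(\beta+1)}\le\underline p\le B. \tag{1}
$$

Put $\eta=h^{b/2}$ and $\nu=\underline p/(2K)$, so that $\eta\le\nu/4$. For $0\le k\le K$, put

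$$
h_k=4^{-k},\quad \delta_k=\ell^2h_k^\beta,\quad G_k=G\,(h_k/h)^{2\beta+1},\quad \mathcal P_k=[k\nu,\,2B-k\nu].
$$

Layer $k$ estimates revenue to accuracy $\delta_k$. It needs about $h_k^{-2\beta-1}$ samples and pays $O(G_k)$ for each, so all layers have the same regret budget.

Each regression keeps two Gram matrices, both initially the identity. The *live* matrix includes all recorded features and needs no demand data. The *frozen* matrix, marked with a bar, belongs to the current ridge fit, which has penalty 1. To *refresh* a regression, we update, refit it and copy its live matrix into its frozen one. Other regressions are left unchanged.

### 4.1 Pilot Estimation with Rare Refreshes

The pilot regresses $B\mathbf 1\{y_t>0\}$ on $x_t$. It has matrices $\Sigma,\bar\Sigma$ and fit $\bar\theta$. If $\ell\|x_t\|_{\bar\Sigma^{-1}}>\eta$, it acts as follows.

- If $\ell\|x_t\|_{\Sigma^{-1}}>\eta/2$, it posts a uniform price on $[0,B]$, records $x_t$ and ends the period.
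- Otherwise it refreshes.

If the period continues, let $\hat u_t$ be the projection of $x_t^\top\bar\theta$ onto $\mathcal U$, and let $z_t=(1,\hat u_t,x_t)$.

### 4.2 Local Regression

Layer $k$ covers $\mathcal W$ by bins of width $h_k$, starting at its left endpoint. The vector $\phi_k(w)$ has one block per bin. If $w$ lies in the bin with left endpoint $a$, that block is $(((w-a)/h_k)^i)_{i=0}^m$ and the others are zero. The feature of price $p$ is

$$
\psi_{t,k}(p)=z_t\otimes\phi_k(p-\hat u_t).
$$

Recorded features are never recomputed. The layer regresses $y_t$ on them, with matrices $\Lambda_k,\bar\Lambda_k$ and fit $\bar\vartheta_k$. The *live width* and *frozen width* of $p$ are the norms of $\psi_{t,k}(p)$ in $\Lambda_k^{-1}$ and $\bar\Lambda_k^{-1}$. The revenue estimate is $\hat R_k(p)=p\,\psi_{t,k}(p)^\top\bar\vartheta_k$.

### 4.3 Layered Decisions with Advance Exploration

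**Algorithm 1** (period $t$, after the pilot). Set $A_0=\mathcal P_0$ and $A_1=\mathcal P_1$. For $k=1,\dots,K$, perform these steps until a price is posted.

1. If some price in $A_k$ has frozen width above $h_k^\beta$:
   - if some $p\in A_{k-1}$ has live width above $h_k^\beta/\ell$, post $p$ and record it in layer $k$;
   - otherwise refresh layer $k$.
2. If $k=K$, post a price $p\in A_K$ with $\hat R_K(p)\ge\sup_{A_K}\hat R_K-\delta_K$.
3. If $\beta>2$ and a certificate exists, post its price.
4. Set $A_{k+1}=\{p\in A_k\cap\mathcal P_{k+1}:\hat R_k(p)\ge\sup_{A_k}\hat R_k-G_{k+1}\}$.

Step 1 is triggered by uncertainty on $A_k$, but it explores the larger set $A_{k-1}$ before refreshing. One refresh therefore serves a range of future contexts.

To define certificates, take a closed interval $W\subset A_k$ of length $r\in(0,h_k]$. Let $\tilde R$ be the degree-$m$ interpolant of $\hat R_k$ at $m+1$ equally spaced points spanning $W$. Let $\tilde p$ maximize $\tilde R$ on $W$, and put $\sigma=\ell\delta_k/r$. We call $W$ a *certificate*, with price $\tilde p$, if

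$$
\hat R_k<\sup_{A_k}\hat R_k-2\delta_k\ \text{ on }A_k\setminus W,\qquad
\tilde R(p)-\tilde R(\tilde p)+\sigma|p-\tilde p|\le3\delta_K\ \text{ on }W. \tag{2}
$$

All sets involved are semialgebraic, so the selections can be made measurably.

**Proposition 4.1** (Counts and confidence). On every path, the pilot records at most $C\ell^3\eta^{-2}$ periods and refreshes at most $C\ell$ times. Each bin of layer $k$ records at most $C\ell^3h_k^{-2\beta}$ periods.

On an event $\mathcal E$ of probability at least $1-T^{-2}$, every pilot index satisfies $|\hat u_t-u_t|\le\eta$, and $|\hat R_k-R_t|\le\delta_k$ on $A_k$ whenever layer $k$ gets past step 1.

## 5 Regret Analysis

### 5.1 Upper Bound

The analysis uses a weak form of the price floor:

$$
\text{in each period, some optimal price lies in }[\underline p,B],\text{ or }V(u_t)\le\delta_K. \tag{F}
$$

**Lemma 5.1** (Candidate sets). Under (F) and on $\mathcal E$, every set $A_k$ that is formed satisfies

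$$
\{p\in\mathcal P_k:\text{gap}\le G_k/2\}\subset A_k\subset\{p\in\mathcal P_k:\text{gap}\le2G_k\}.
$$

Prices posted in steps 2 and 3 have gap at most $3\delta_K$.

The next two lemmas are deterministic. The first groups indices that can share experiments.

**Lemma 5.2** (Cells). For each $\Delta>0$, there is a partition of $\mathcal U$ into at most $1+C\Delta^{-1/2}$ intervals, called $\Delta$-cells, such that any $u,u'$ in one cell satisfy

$$
\Gamma_{u'}(w)\le2\Gamma_u(w)+\Delta\qquad\text{for all }w\in\mathcal W.
$$

Call $u$ *$(\Delta,H)$-round* if $V(u)>\Delta$ and the set $I=\{w:\Gamma_u(w)\le\Delta\}$ has three properties:

- it is an interval of length at most $H$;
- the prices in $u+I$ are within a factor 2 of each other;
- $\kappa\le-r_u''\le2\kappa$ on $I$, for some $\kappa>0$.

**Lemma 5.3** (Few cells are not round). Let $\beta>2$ and $0<H\le c_0\min\{1,\Delta^{1/\beta}\}$, where $c_0$ is a small constant. At most $CH^{-1}\log^2(e+1/\Delta)$ of the $\Delta$-cells contain an index that is not $(\Delta,H)$-round.

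A round index receives a certificate and never reaches the next layer. Each remaining cell causes only a few refreshes. This gives the main estimate.

**Proposition 5.4.** Under (1) and (F), on $\mathcal E$, the policy makes at most $\ell^8(G^{-1/b}+1/\underline p)$ updates, and

$$
\mathrm{Reg}(T)\le C\ell^4Gh^{-2\beta-1}+3\ell^2Th^\beta .
$$

If step 3 is omitted, the same holds with $G^{-1/2}$ in place of $G^{-1/b}$.

**Theorem 5.5** (Upper bound).

(a) There is a policy with at most $C\ell^8M_\star$ updates and expected regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$.

(b) Under Assumption 3.3, for every $M\ge\ell^9$ there is an $M$-update policy with expected regret $\widetilde O(\rho(T,M))$.

### 5.2 Lower Bound

For the lower bounds we assume that, for some admissible $\theta_\star$, the indices $\{x^\top\theta_\star:x\in\mathcal X\}$ contain a nondegenerate interval. As in Gong et al. (2026), $L_g$ must exceed a constant. The floor $\underline p$ is a sufficiently small constant.

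**Theorem 5.6** (Lower bound). For every $M\ge1$ and every monitored $M$-update policy, some binary-demand instance satisfying Assumptions 3.1 and 3.3 has

$$
\mathbb E\,\mathrm{Reg}(T)\ge c\,\rho(T,M).
$$

This holds even if $\theta_\star$ and the contexts are announced in advance and $u_t$ is monotone in $t$. If nonbinary instances are allowed, it also holds when purchase indicators are observed immediately and only quantities require updates.

**Construction overview.** Revenue is flat for some context wherever $1/g$ is affine and increasing. We make $1/g$ convex on an interval, with $4M$ affine pieces, and devote one block of periods to each piece. Most blocks contain no update. In such a block, the seller must either have searched its piece earlier or price without knowing where its bump is.

**Information–regret balance.** Smoothness lets each early sample cost order $M^{-b}$. With bumps of width $h$, searching early costs $M^{-b}h^{-2\beta-1}$ in total, and not searching costs $Th^\beta$. Equating the two gives the second term of $\rho$.

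### 5.3 Strong Unimodality and Independent Contexts

**Theorem 5.7.** Let $\beta\ge2$ and let $\kappa_0$ be a sufficiently small constant. Restrict to instances in which every arriving context has an optimal price $p^\star$ such that each $p\in[0,B]$ has gap at least $\kappa_0(p-p^\star)^2$. Under the conventions of Section 5.2, for $\ell^9\le M\le T^{1/(4\beta-3)}$, the minimax expected regret of $M$-update policies, monitored or not, is

$$
\widetilde\Theta\Bigl(T\,(TM^2)^{-\frac{2\beta-2}{4\beta-1}}\Bigr).
$$

The exponents at the two ends of this range are $\frac{2\beta+1}{4\beta-1}$ and $\frac{2\beta-1}{4\beta-3}$.

**Proposition 5.8.** Suppose each context is drawn from a fixed unknown law, independently of the past. Then $C\ell^2$ updates suffice for expected regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$.

## 6 Conclusion and Future Research

Arbitrary contexts leave the minimax regret of shape-free pricing unchanged, but raise the required number of refits from polylogarithmic to $\widetilde\Theta(M_\star)$. Below this threshold, advance experimentation is an optimal substitute for refitting.

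We have not optimized logarithmic factors or the dependence on dimension. The frontier for $M<\log^9T$ remains open. So does the frontier below $M_\star$ for markets whose optimal prices can approach zero.

## Appendix A. Proofs

**Proof roadmap.** Section A.1 treats estimation and elimination, and A.2 the two geometric lemmas. Section A.3 combines them to count updates. Section A.4 proves the lower bound, and A.5 the two variants.

### A.1 Proofs for the Policy

We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Let $\psi_i$ be predictable vectors, let $\zeta_i$ be martingale differences with $|\zeta_i|\le a$, and let $\Lambda_n=I+\sum_{i\le n}\psi_i\psi_i^\top$. With probability at least $1-\alpha$, for all $n$,

$$
\Bigl\|\sum_{i\le n}\psi_i\zeta_i\Bigr\|_{\Lambda_n^{-1}}^2\le a^2\bigl(\log\det\Lambda_n+2\log(1/\alpha)\bigr). \tag{3}
$$

**Proof of Proposition 4.1.**

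*Step 1: Counts.* Each $\Lambda_k$ is block diagonal over bins. Every block, like $\Sigma$, has bounded dimension and bounded features, so its log-determinant is at most $C\ell$. Recording a feature of live width $s$ raises this log-determinant by $\log(1+s^2)$. The recording thresholds give both sample counts.

At a pilot refresh, $\Sigma\succeq\bar\Sigma$ and $\|x_t\|^2_{\bar\Sigma^{-1}}>4\|x_t\|^2_{\Sigma^{-1}}$. Hence $\det\Sigma>4\det\bar\Sigma$, which can happen at most $C\ell$ times.

*Step 2: Pilot error.* Let $\mathcal E$ be the event that (3) holds with $\alpha=T^{-4}$ for the pilot and for each of the $O(T)$ layer–bin pairs. The noise is $B\mathbf 1\{y_t>0\}-u_t$ for the pilot and $y_t-g(p_t-u_t)$ for the layers. The former is centered because the price is uniform and $v_t\in[0,B]$.

On $\mathcal E$, whenever $\hat u_t$ is formed, $|\hat u_t-u_t|\le C\sqrt\ell\,\|x_t\|_{\bar\Sigma^{-1}}\le\eta$.

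*Step 3: Layer error.* Write $w=p-\hat u_t$ and $e_t=\hat u_t-x_t^\top\theta_\star$. Let $P$ be the degree-$m$ Taylor polynomial of $g$ at the left end of the bin of $w$. Then

$$
|g(w+e_t)-P(w)-e_tP'(w)|\le C\bigl(h_k^\beta+\eta h_k^{\beta-1}+\eta^{\min\{\beta,2\}}\bigr)\le Ch_k^\beta,
$$

because $\eta\le h$ and $\eta^{\min\{\beta,2\}}=h^\beta$. Since $e_t$ is a fixed linear function of $z_t$, the expression $P(w)+e_tP'(w)$ is linear in $\psi_{t,k}(p)$. Its coefficient vector in each bin is fixed and bounded.

Any errors $a_i$ satisfy $\|\sum\psi_ia_i\|_{\Lambda_n^{-1}}\le(\sum a_i^2)^{1/2}$. So for a bin fitted on $n$ samples and a price of frozen width $s$, the ridge decomposition gives

$$
|\hat R_k(p)-R_t(p)|\le C\bigl(\sqrt\ell+h_k^\beta\sqrt n\bigr)s+Ch_k^\beta. \tag{4}
$$

After step 1, $s\le h_k^\beta$ on $A_k$. This includes the case of a refresh, because $A_k\subset A_{k-1}$. With $n\le C\ell^3h_k^{-2\beta}$, the right side of (4) is at most $C\ell^{3/2}h_k^\beta\le\delta_k$. ∎

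**Proof of Lemma 5.1.** By (1), $G_1\ge2BD$ and $G_{k+1}\ge4\delta_k$. The inclusions therefore hold for $k=0,1$.

Suppose they hold for $k$. By (F), $A_k$ contains a price of gap at most $\delta_K$. Thus

$$
V(u_t)-2\delta_k\le\sup_{A_k}\hat R_k\le V(u_t)+\delta_k .
$$

A price in $\mathcal P_{k+1}$ of gap at most $G_{k+1}/2$ lies in $A_k$. Its estimate is within $G_{k+1}/2+2\delta_k\le G_{k+1}$ of the supremum, so it survives. Conversely, every survivor has gap at most $G_{k+1}+3\delta_k\le2G_{k+1}$.

The last claim is trivial if $V(u_t)\le\delta_K$. Otherwise each $A_k$ contains an optimal price $p^\star$, which settles step 2.

For step 3, compare $\tilde R$ with the Taylor polynomial of $R_t$ on $W$. Their difference has degree at most $m$ and is at most $\delta_k+Cr^\beta$ in absolute value at the nodes. Its derivative is therefore at most $C\delta_k/r$ in absolute value on $W$. Adding the Taylor error gives

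$$
|\tilde R'-R_t'|\le\sigma\quad\text{on }W. \tag{5}
$$

The first condition in (2) forces $p^\star\in W$. The second, with (5), gives $R_t(p^\star)-R_t(\tilde p)\le3\delta_K$. ∎

### A.2 Proofs for the Revenue Geometry

**Proof of Lemma 5.2.** The function $V$ is a maximum of affine functions with slopes in $[0,D]$. It is therefore convex and nondecreasing, and $\mu=V''$ is a measure of mass at most $D$.

For an interval $U$, let $3U$ be the concentric open interval of triple length. Starting from $\mathcal U$, bisect every interval $U$ with $|U|\,\mu(3U)>\Delta$. The intervals that remain are the cells.

Triples of dyadic intervals of one length $s$ overlap at most three times. So at most $\min\{B/s,\,3Ds/\Delta\}$ intervals of length $s$ are bisected. Summing over dyadic $s$ gives $C\Delta^{-1/2}$ bisections.

Let $u,u'$ lie in a cell $U$, and put $u''=2u-u'$. Since $r_u(w)$ is affine in $u$,

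$$
\Gamma_{u'}(w)+\Gamma_{u''}(w)-2\Gamma_u(w)=V(u')+V(u'')-2V(u)\le|U|\,\mu(3U)\le\Delta .
$$

The claim follows from $\Gamma_{u''}\ge0$. ∎

**Proof of Lemma 5.3.** Put $L=\log(e+1/\Delta)$. For $u\in\mathcal U$ with $V(u)>\Delta$, let $I_u$ be the convex hull of $\{w:\Gamma_u(w)\le\Delta\}$. Since $r_u\le0$ at both ends of $\mathcal W$, we have $\Gamma_u=\Delta$ at both ends of $I_u$. Also, $I_u$ contains a maximizer, and all prices in $u+I_u$ are positive. Revenue is uniformly Lipschitz, so $|I_u|\ge2s_0$ with $s_0=c\Delta$.

*Step 1: If $\Gamma_u(w),\Gamma_{u'}(w)\le2\Delta$ for some $w$, then $[u,u']$ meets at most $CL$ cells.*

The function $v\mapsto\Gamma_v(w)$ is convex, has second derivative $\mu$, and takes values in $[0,2\Delta]$ on $[u,u']$. Hence $\mu([u+s,u'-s])\le4\Delta/s$.

At most 12 bisected intervals of length $s$ can therefore have their triple inside $[u+s,u'-s]$. Only $O(1)$ other dyadic intervals of length $s$ meet $[u,u']$. Bisected intervals are longer than $\Delta/D$, so there are $O(L)$ possible lengths. Every cell other than $\mathcal U$ itself is a child of a bisected interval, which proves the claim.

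Taking $w=B_\xi$ shows that $\{u\in\mathcal U:V(u)\le\Delta\}$ meets at most $CL$ cells.

*Step 2: For fixed $w_0$, the set $\{u:V(u)>\Delta,\ w_0\in I_u\}$ meets at most $CL$ cells.*

Take members $u\le u'$ in the leftmost and rightmost cells that this set meets. Choose $w\le w_0\le w'$ with $\Gamma_u(w)\le\Delta$ and $\Gamma_{u'}(w')\le\Delta$. Then

$$
r_{u'}(w)r_u(w')-r_u(w)r_{u'}(w')=g(w)g(w')(u'-u)(w'-w)\ge0 .
$$

Since $r_u(w')\ge0$, $r_{u'}(w)\le V(u')$ and $V(u)\le V(u')$, this gives

$$
r_u(w')\ge\frac{(V(u)-\Delta)(V(u')-\Delta)}{V(u')}\ge V(u)-2\Delta .
$$

Step 1 now applies with $w'$.

*Step 3: An exceptional set of residuals.*

Divide $\mathcal W$ into $O(1/H)$ closed intervals $E$ of length at most $H$. On each, let $P$ be a degree-$m$ Taylor polynomial of $g$, so that $|g^{(i)}-P^{(i)}|\le CH^{\beta-i}$ for $i\le2$. Put $Y=2(P')^2-PP''$. If $P$ is nonconstant, comparing leading coefficients shows that $Y\not\equiv0$.

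Let $\mathcal N$ contain the endpoints of every $E$. When $P$ is nonconstant, take each complex root $\zeta$ of $PP'Y$, and let $a$ be the point of $E$ nearest to $\zeta$. Add to $\mathcal N$ the points

$$
a\pm s_0\bigl(1+\tfrac1{100m}\bigr)^i,\qquad i=0,1,2,\dots,
$$

that lie in $E$. Then $|\mathcal N|\le CL/H$.

Suppose $I=I_u$ misses $\mathcal N$. Then it lies in one $E$. If $P$ is nonconstant there, then for each root $\zeta$ the interval $I$ lies between two consecutive points on one side of $a$, because $|I|\ge2s_0$. Hence $100m|I|\le\operatorname{dist}(I,a)\le\operatorname{dist}(I,\zeta)$. Writing logarithmic derivatives as sums over at most $2m$ roots gives

$$
|f'/f|\le\frac1{50|I|}\quad\text{on }I,\qquad f\in\{P,P',Y\}. \tag{6}
$$

*Step 4: If $I=I_u$ misses $\mathcal N$, then $u$ is round.*

Let $Q(w)=(u+w)P(w)$. For small $c_0$, we have $|Q-r_u|\le\Delta/4$ and $|Q''-r_u''|\le\Delta/(10H^2)$ on $E$. So $Q$ has an interior maximizer $w_1$ on $I$, where it exceeds both endpoint values by at least $\Delta/2$. In particular $P$ is nonconstant, $Q'(w_1)=0$, and

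$$
S:=\sup_I|Q''|\ge\Delta/H^2 .
$$

Direct calculation gives

$$
Q''=\frac{Y}{P'}+\frac{P''}{P'}\,Q' .
$$

Since $|Q'|\le S|I|$, (6) bounds the second term by $S/50$. By (6) again, the first term has constant sign and varies by a factor of at most $e^{1/25}$. Thus $|Q''|\ge(0.98e^{-1/25}-0.02)S\ge0.9S$ on $I$. The sign is negative because $w_1$ is a maximizer.

It follows that $0.8S\le-r_u''\le1.1S$ on $I$. Concavity then gives $I=\{\Gamma_u\le\Delta\}$. Finally, $Q'(w_1)=0$ and (6) give $u+w_1=|P/P'|(w_1)\ge50|I|$. So the prices in $u+I$ are within a factor 2 of each other.

By Steps 1, 2 and 4, at most $CL(1+|\mathcal N|)$ cells contain an index that is not round. ∎

### A.3 Proofs for the Upper Bound

**Proof of Proposition 5.4.** We work on $\mathcal E$.

*Step 1: Regret.* Layer $k$ records at most $C\ell^3h_k^{-2\beta-1}$ periods, each of gap at most $2G_{k-1}$. The $K\le C\ell$ layers therefore cost at most $C\ell^4Gh^{-2\beta-1}$.

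The pilot costs at most $C\ell^3h^{-b}\le Gh^{-2\beta-1}$, since $b\le\beta+1$ and $G\ge\ell^5h^\beta$. Every other period has gap at most $3\delta_K$.

*Step 2: Refreshes caused by one cell.* Fix $k$. Cut the $(G_{k-1}/8)$-cells along a grid of mesh $\nu/2$, and call the resulting intervals *pieces*. This adds at most $C\ell/\underline p$ intervals. Let $t_1<t_2<\cdots$ be the periods in which layer $k$ refreshes and the index lies in one fixed piece.

At $t=t_j$, some $p\in A_k$ has frozen width above $h_k^\beta$. Put $w=p-\hat u_t$. Let $s=t_i$ with $i<j$. We claim that $p'=\hat u_s+w$ belonged to $A_{k-1}$ in period $s$.

First, $|p'-p|\le\nu/2+2\eta\le\nu$, so $p'\in\mathcal P_{k-1}$. Next, Lemmas 5.1 and 5.2 show that $\bar w=p-u_t$ satisfies $\Gamma_{u_s}(\bar w)\le4G_k+G_{k-1}/8$. We have $p'-u_s=\bar w+e$ with $|e|\le2\eta$, and $\bar w\pm e\in\mathcal W$. The second difference of $r_{u_s}$ at step $e$ is $O(|e|^{\min\{\beta,2\}})=O(h^\beta)$, and $\Gamma_{u_s}(\bar w-e)\ge0$. Hence

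$$
\Gamma_{u_s}(\bar w+e)\le2\Gamma_{u_s}(\bar w)+Ch^\beta\le9G_k+G_{k-1}/4\le G_{k-1}/2,
$$

using $G_{k-1}\ge64G_k$. Lemma 5.1 proves the claim.

Let $\bar\Lambda_k$ be the frozen matrix just before the refresh at $t_j$. Define a matrix $S$ by $z^\top Sz=\|z\otimes\phi_k(w)\|^2_{\bar\Lambda_k^{-1}}$, so that $\operatorname{tr}S\le C$. The matrix $\bar\Lambda_k$ dominates the live matrix at each earlier $t_i$. The claim and the refresh rule therefore give

$$
z_{t_i}^\top Sz_{t_i}\le h_k^{2\beta}/\ell^2\quad(i<j),\qquad z_{t_j}^\top Sz_{t_j}>h_k^{2\beta}.
$$

Put $Z_j=T^{-4}I+\sum_{i<j}z_{t_i}z_{t_i}^\top$. Since $h_k^\beta\ge1/T$, we have $\operatorname{tr}(SZ_j)\le jh_k^{2\beta}/\ell^2$. Also, $z^\top Sz\le\operatorname{tr}(SZ_j)\|z\|^2_{Z_j^{-1}}$ for every $z$. So for $j\le\ell^2$ we get $\|z_{t_j}\|_{Z_j^{-1}}>1$, and hence $\det Z_{j+1}>2\det Z_j$.

At most $C\ell<\lfloor\ell^2\rfloor$ such doublings are possible. Each piece therefore causes at most $C\ell$ refreshes of layer $k$.

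By Lemma 5.2, the total number of updates is at most $C\ell^2(G^{-1/2}+\ell/\underline p)$. This proves the proposition for $\beta\le2$, and also the version without step 3.

*Step 3: Round indices stop.* Let $\beta>2$ and $H=\ell^{-3}G^{1/\beta}$. Suppose layer $k<K$ reaches step 3 and $u_t$ is $(\Delta,H)$-round with $\Delta=G_k/8$. We show that a certificate exists.

Since $V(u_t)>\Delta>\delta_K$, condition (F) puts the unique optimal price $p^\star$ in $[\underline p,B]$. The interval of prices with gap at most $\Delta$ therefore lies in $[\underline p/2,B]$, and hence in $A_k$. Both its endpoints are at distance at least $\sqrt{\Delta/\kappa}$ from $p^\star$. In particular $\kappa\ge\Delta/H^2$.

Let $W$ be centered at $p^\star$, with length $r=\min\{h_k,\sqrt{\Delta/\kappa}\}$. We have $G\ge\ell^5h^\beta$ and $Gh^2/H^2=\ell^6G^{1-2/\beta}h^2\ge\ell^6h^\beta$. Thus

$$
\kappa r^2\ge\frac{G_k}8\min\Bigl\{1,\frac{h_k^2}{H^2}\Bigr\}\ge\frac{\ell^5h^\beta}8\Bigl(\frac{h_k}h\Bigr)^{2\beta}\ge\frac{2\ell^2\delta_k^2}{\delta_K}. \tag{7}
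$$

Prices outside $W$ have gap at least $\kappa r^2/8>4\delta_k$. This gives the first condition in (2).

For the second, (5) shows that on $W$,

$$
\tilde R(p)-\tilde R(\tilde p)\le\tilde R(p)-\tilde R(p^\star)\le\sigma|p-p^\star|-\tfrac\kappa2|p-p^\star|^2 .
$$

Taking $p=\tilde p$ gives $|\tilde p-p^\star|\le2\sigma/\kappa$. The triangle inequality and (7) then give

$$
\tilde R(p)-\tilde R(\tilde p)+\sigma|p-\tilde p|\le4\sigma^2/\kappa\le2\delta_K .
$$

*Step 4: Completion.* If layer $k$ refreshes, then $u_t$ is not $(G_{k-1}/8,H)$-round. For $k\ge2$ this follows from Step 3. For $k=1$ it holds because $V(u_t)\le BD\le G_0/8$.

By Lemma 5.3, only $C(\ell^2/H+\ell/\underline p)$ pieces contain such an index. Step 2 then bounds the total number of updates by $C\ell^7G^{-1/\beta}+C\ell^3/\underline p$. ∎

**Proof of Theorem 5.5.** Given $G\in[\ell^5T^{-\beta/(2\beta+1)},1]$, let $h$ be the largest power of $1/4$ with $h^{3\beta+1}\le G/(\ell^5T)$. The first two conditions in (1) hold. The regret bound in Proposition 5.4 becomes $\widetilde O\bigl(T(G/T)^{\beta/(3\beta+1)}\bigr)$.

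If the policy would exceed its budget, it stops updating and posts a fixed price. With the choices below this does not happen on $\mathcal E$. The complement of $\mathcal E$ contributes $O(1)$ to expected regret.

For (b), take $G=\max\{(\ell^9/M)^b,\ \ell^5T^{-\beta/(2\beta+1)}\}$. The number of updates is at most $M/\ell+\ell^8/\underline p\le M$.

For (a), take $G=\ell^5T^{-\beta/(2\beta+1)}$ and $\underline p=h^{\beta/(\beta+1)}$. Since $b\le\beta+1$, both $G^{-1/b}$ and $1/\underline p$ are $O(M_\star)$. It remains to check (F).

Let $p^\star$ be optimal at an index $u$ with $V=V(u)>0$, and put $f(p)=g(p-u)$. Then $0\le f(p)\le V/p$ for all $p>0$. For $s\ge p^\star$, the function $f$ is within $Cs^\beta$ of a degree-$m$ polynomial on $[0,2s]$. The supremum norm of such a polynomial on $[0,2s]$ is at most a constant times its supremum norm on $[s,2s]$. Hence, for a constant $C_1\ge1$,

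$$
V/p^\star=f(p^\star)\le C_1V/s+Cs^\beta .
$$

Taking $s=2C_1p^\star$ gives $V\le C(p^\star)^{\beta+1}$. So $p^\star<\underline p$ implies $V\le Ch^\beta\le\delta_K$. ∎

### A.4 Proof of the Lower Bound

We use two results of Gong et al. (2026).

- **Their Theorem 5.6.** For $L_g$ above a constant, every policy has expected regret at least $cT^{(\beta+1)/(2\beta+1)}$. The hard instances have binary demand and a fixed, known index.
- **Their Lemma 5.8, with noise bound $a_0$.** Let $a_0\in(0,B/2)$ and $u^\circ\in[a_0,B-a_0]$. There is a $C^\infty$ function $g_0$ such that $g_0/D$ is the survival function of a mean-zero law on $[-a_0,a_0]$, and $(u^\circ+w)g_0(w)\le V_0:=D(u^\circ-a_0/2)$ for all $w$. Equality holds on a nondegenerate interval $[a,a+\lambda]$, on which $0<g_0<D$ and $0<u^\circ+w<B$.

**Proof of Theorem 5.6.** If $4M>M_\star$, the first result suffices. So let $n=4M\le M_\star$. Choose $u^\circ$ and $a_0\le B_\xi/2$ such that $u^\circ$ and $u^\circ+a_0$ are interior to the interval of available indices.

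*Step 1: A link with $n$ plateaus.* Fix a smooth 1-periodic function $\omega\ge0$ that vanishes on $[0,3/4]$ and has integral 1 over a period. For a small constant $\tau>0$, let $\Phi$ vanish to the left of $a$ and satisfy

$$
\Phi''(w)=\tau n^{2-b}\,\omega\bigl(n(w-a)/\lambda\bigr)\mathbf 1\{a\le w\le a+\lambda\}.
$$

Then $\Phi$ is smooth, convex and nondecreasing, and $\|\Phi^{(j)}\|_\infty\le C_j\tau n^{j-b}$ for $j\ge2$. Its $C^2$ and $\beta$-Hölder norms on $\mathcal W$ are therefore $O(\tau)$. Put

$$
g_1=\frac{g_0}{1+g_0\Phi},\qquad \Psi(w)=\frac{u^\circ+w}{V_0}+\Phi(w).
$$

The function $g_1/D$ is the survival function of a law on $[-a_0,a_0]$ with mean $\bar\xi=O(\tau)$. Its Hölder norm is bounded uniformly in $n$. Moreover, $g_1\Psi\le1$ everywhere, with equality on $[a,a+\lambda]$. On that interval, $c\le g_1\le D-c$ and $g_1'\le-c$.

On $E_i=a+\frac\lambda n[i-1,\,i-\frac14]$, for $i=1,\dots,n$, the convex function $\Psi$ equals an affine function $L_i(w)=(u_i+w)/V_i$. In this proof $u_i$ is indexed by plateau. We have $u_i=u^\circ+O(\tau)$ and $V_i=V_0+O(\tau)$, and $u_i$ decreases in $i$. For all $w$,

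$$
V_i-(u_i+w)g_1(w)=V_i\bigl(1-g_1L_i\bigr)(w)\ge V_i\,g_1(w)\,(\Psi-L_i)(w)\ge0. \tag{8}
$$

The left side vanishes on $E_i$.

Let $E_k'$ be the middle third of $E_k$. For $k\ne i$, the function $L_k-L_i$ is nonnegative on $E_k$, and its slope has absolute value at least $\tau\lambda n^{1-b}$. The left side of (8) is therefore at least $cn^{-b}$ on $E_k'$.

*Step 2: Hidden bumps.* Put $h_0=(Tn^b)^{-1/(3\beta+1)}$. Since $n\le M_\star$, we have $h_0^\beta\le n^{-b}$, and hence $h_0\le1/n$. Divide each $E_i'$ into $J=8\lceil1/(nh_0)\rceil$ equal slots. Their width $h$ is of order $h_0$.

Fix a smooth $\varphi$, supported in $(0,1)$ and odd about $1/2$, with $\max\varphi=1$ and $\varphi'(1/2)>0$. Put $\varepsilon=\gamma h^\beta$, where the constant $\gamma$ is small and chosen after $\tau$. For $\mathbf j\in\{1,\dots,J\}^n$, form $g_{\mathbf j}$ by adding to $g_1$ a copy of $\varepsilon\varphi$ rescaled to slot $j_i$ of each $E_i'$.

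The bumps have disjoint supports, integral zero, and slope and Hölder norm $O(\gamma)$. So $g_{\mathbf j}/D$ is again a survival function with mean $\bar\xi$ and bounded Hölder norm.

Let the shock have this law, recentered to mean zero. For small $\tau$ its support lies in $[-B_\xi,B_\xi]$. Let $y_t=D\mathbf 1\{v_t\ge p_t\}$. Divide time into $n$ blocks of length at least $\lfloor T/n\rfloor$, and use index $u_i+\bar\xi$ in block $i$. Mean demand in that block is $g_{\mathbf j}(p-u_i)$, and we call $p-u_i$ the residual.

Since $\varepsilon\le C\gamma n^{-b}$, Step 1 gives two facts about block $i$:

- **(G1)** A residual in $E_k'$ with $k\ne i$ has gap at least $cn^{-b}$.
- **(G2)** A residual outside slot $j_i$ of $E_i'$ has gap at least $c\varepsilon$.

*Step 3: What is known when a block starts.* Draw $\mathbf j$ uniformly. Let $N_i$ count the periods before block $i$ whose residual lies in $E_i'$.

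Consider the prices that the policy would post in block $i$ if it made no update there. By Definition 3.2, they are determined by the seed and the history before the block. Let $\hat\jmath_i$ be the slot of $E_i'$ containing more than half of their residuals, or 0 if there is none.

Fix the coordinates other than $j_i$. Let $\mathbb P_j$ be the law with $j_i=j$, and let $\mathbb P_0$ be the law with no bump in $E_i'$. Put $N=\lfloor c_1J/\varepsilon^2\rfloor$. Stop the history at the start of block $i$, or just before the outcome of visit $N+1$ to $E_i'$, whichever comes first. The stopped history determines the disjoint events $S_j=\{N_i\le N,\ \hat\jmath_i=j\}$.

On $E_i'$, purchase probabilities are bounded away from 0 and 1. So each visit to slot $j$ contributes at most $C\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and other periods contribute nothing. For the stopped history, these divergences sum over $j$ to at most $C\varepsilon^2N$. For small $c_1$, Pinsker's and Jensen's inequalities give

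$$
\frac1J\sum_j\mathbb P_j(S_j)\le\frac1J+\sqrt{C\varepsilon^2N/J}\le\frac18+\frac18 . \tag{9}
$$

*Step 4: Regret.* Call block $i$ *bad* if it contains no update and either $N_i>N$ or $\hat\jmath_i\ne j_i$. By (9), the expected number of bad blocks is at least $3n/4-M=n/2$.

If a bad block has $N_i>N$, the earlier visits to $E_i'$ cost at least $cJ\varepsilon^{-2}n^{-b}$ by (G1). Otherwise the block itself costs at least $c\varepsilon T/n$ by (G2). Each period is charged at most twice. Since $nJ$ is of order $1/h$,

$$
\mathbb E\,\mathrm{Reg}(T)\ge c\min\{n^{-b}h^{-2\beta-1},\ Th^\beta\}\ge cT(TM^b)^{-\beta/(3\beta+1)} .
$$

This is the larger term of $\rho(T,M)$ when $M\le M_\star$. Optimal revenues are bounded below, so Assumption 3.3 holds.

*Step 5: Immediate purchase indicators.* We move the bumps from the shock law into $q$. Let $T\xi_t$ have a fixed symmetric $C^\infty$ density supported in $[-1,1]$. Use index $u_i+a_0$ in block $i$, and let

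$$
y_t=T^{-\beta}\mathbf 1\{v_t\ge p_t\}+\tfrac D2\,\mathrm{Bernoulli}\bigl(g_{\mathbf j}(p_t-u_i-\xi_t)/D\bigr).
$$

The Bernoulli term vanishes when $v_t<p_t$. This is an instance with $q(z)=T^{-\beta}+\frac12g_{\mathbf j}(a_0-z)$ on $[0,B]$. Its link is

$$
T^{-\beta}\,\mathbb P(\xi_t\ge w)+\tfrac12\,\mathbb E\,g_{\mathbf j}(w+a_0-\xi_t),
$$

which has bounded Hölder norm.

The shock law does not depend on $\mathbf j$. We may therefore include all shocks in the seed, and they determine the purchase indicators. Redefine the residual as $p_t-u_i-\xi_t$. The gap of $p_t$ is within $O(1/T)$ of half the former gap at this residual. Steps 3 and 4 apply to the redefined residuals and give the same bound, up to a factor 2 and an additive constant. ∎

### A.5 Proofs for the Two Variants

**Proof of Theorem 5.7.**

*Upper bound.* Prices 0 and $B$ earn nothing, so $V(u_t)\ge\kappa_0B^2/4$ and Assumption 3.3 holds. For $\beta=2$, the result follows from Theorem 5.5(b).

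For $\beta>2$, take $G=\max\{(\ell^9/M)^2,\ \ell^5T^{-2/(4\beta-3)}\}$. Let $h$ be the largest power of $1/4$ with $h^{4\beta-1}\le G/(\ell^5T)$. Then $G\ge\ell^5h^2$, and (1) holds.

Omit step 3 of Algorithm 1. In step 2, let $W$ be the interval of length $h$ centered at the selected price. If $W\subset A_K$, post the maximizer $\tilde p$ of the interpolant on $W$ instead. Such periods are not recorded, so the bounds on updates and exploration in Proposition 5.4 are unaffected. On $\mathcal E$ there are at most $M$ updates, and we enforce the budget as before.

On $\mathcal E$, the selected price is within $C\sqrt{\delta_K}\le h/2$ of $p^\star$. Hence $p^\star\in W$, and all prices in $W$ have gap at most $Ch^2\le G/2$. So $W\subset A_K$. By (5),

$$
\kappa_0|\tilde p-p^\star|^2\le R_t(p^\star)-R_t(\tilde p)\le\sigma|\tilde p-p^\star| .
$$

The gap is therefore at most $\sigma^2/\kappa_0=\widetilde O(h^{2\beta-2})$. Total regret is $\widetilde O(Gh^{-2\beta-1}+Th^{2\beta-2})$, which is the stated rate.

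*Lower bound.* Use $g_1$ and $\Psi$ from Step 1 of Section A.4, built with $n=1$. Fix a nondegenerate compact interval $E\subset(a,a+\lambda)$ on which $\Psi''>0$. For $w\in E$, let $-u(w)$ be the zero of the tangent to $\Psi$ at $w$.

The calculation (8) shows that $w$ is the unique maximizer of $(u(w)+\cdot)g_1$, with negative second derivative. By compactness, these revenue curves are uniformly strongly concave on neighborhoods of fixed size, and have a fixed positive gap outside them. Both properties survive $C^2$-small perturbations of $g_1$. They imply the required quadratic growth for a constant $\kappa_0$.

Now put $n=8M$ and $h_0=(TM^2)^{-1/(4\beta-1)}\le1/M$. Divide $E$ into $n$ equal parts, with middle thirds $E_i'$. Divide each $E_i'$ into $J=\lceil1/(Mh_0)\rceil$ slots, whose width $h$ is of order $h_0$.

Independently for each $i$, draw a uniform slot $j_i$ and a uniform sign $s_i$. Add the bump $s_i\varepsilon\varphi$ in that slot, where $\varepsilon=\gamma h^\beta$. The total perturbation has $C^2$ norm $O(\gamma)$. Block $i$ uses the index $u(w_i)+\bar\xi$, where $w_i$ is the center of slot $j_i$. These contexts are not announced in advance.

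In block $i$, the revenue slope at $w_i$ has sign $s_i$ and size of order $\varepsilon/h$. So the maximizer lies on side $s_i$ of $w_i$, at a distance of order $\varepsilon/h$. For small $\gamma$ this distance is at most $h/2$. Hence (G1) holds with $n^{-2}$ in place of $n^{-b}$. In place of (G2), any residual not strictly on side $s_i$ of $w_i$ has gap at least $c\varepsilon^2/h^2$.

Let $\hat s_i$ be the side containing more than half of the residuals planned for block $i$, or 0 if there is none. It is a function of $j_i$, the seed and the earlier history. Under $\mathbb P_0$, that history is independent of $(j_i,s_i)$. The argument for (9), averaged over both $j_i$ and $s_i$, gives

$$
\mathbb P(N_i\le N,\ \hat s_i=s_i)\le\tfrac12+\tfrac18 .
$$

Define bad blocks as before, with $\hat s_i\ne s_i$ in place of $\hat\jmath_i\ne j_i$. Their expected number is at least $3n/8-M=n/4$. The charging argument of Step 4 gives

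$$
\mathbb E\,\mathrm{Reg}(T)\ge c\min\{M^{-2}h^{-2\beta-1},\ Th^{2\beta-2}\}\ge cT(TM^2)^{-\frac{2\beta-2}{4\beta-1}} .\qquad∎
$$

**Proof of Proposition 5.8.** Use a single bin width $h=T^{-1/(2\beta+1)}$ and the pilot of Section 4.1. The pilot costs $\widetilde O(h^{-\beta-1})$ and refreshes at most $C\ell$ times. In a period with a pilot refresh, post any price and restart the procedure below.

Between restarts, $\hat u$ is a fixed function of $x$. Conditional on the history at the restart, the subsequent contexts with $\ell\|x\|_{\bar\Sigma^{-1}}\le\eta$ are i.i.d. Gaps are nonnegative, so it suffices to bound the regret of an uninterrupted run on $T$ such contexts with an accurate pilot.

The run has stages $j=0,1,\dots$ of length $2^j$. Stage $j$ has a fresh regression and candidate sets $A_j(x)$, starting from $A_0(x)=[0,B]$. Let $s_t(x)$ be the supremum of the live width over $A_j(x)$ at time $t$. Post a price in $A_j(x_t)$ of width at least $s_t(x_t)/2$, and record it only if its width exceeds $h^\beta$. Update once, at the end of the stage, and let $\bar s_j$ be the final width function.

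Each bin records at most $C\ell h^{-2\beta}$ periods. By (4), outside an event of probability $T^{-2}$, the revenue error on $A_j(x)$ is at most $e_j(x)=\ell(\bar s_j(x)+h^\beta)$ for all $j$ and all such $x$. Let $A_{j+1}(x)$ keep the prices whose estimate is within $2e_j(x)$ of the supremum. Optimal prices survive, and all survivors have gap at most $4e_j(x)$.

The determinant bound, summed over bins, gives $\sum_ts_t(x_t)^2\le C(2^jh^{2\beta}+\ell/h)$ within stage $j$. Each function $s_t$ is determined before $x_t$ and dominates $\bar s_j$. So for a fresh context $x$,

$$
\mathbb E\,\bar s_j(x)^2\le C\bigl(h^{2\beta}+2^{-j}\ell/h\bigr).
$$

Stage $j+1$ therefore has expected regret $\widetilde O(2^jh^\beta+\sqrt{2^j/h})$. Summing over $O(\ell)$ stages and $O(\ell)$ runs gives regret $\widetilde O(T^{(\beta+1)/(2\beta+1)})$ with $O(\ell^2)$ updates. ∎
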